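# UNDECIDABILITY OF CONVERGENCE FOR TWO-POINT NEWTON-LIKE METHODS APPLIED TO A SINGLE POLYNOMIAL EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that standard two-point Newton-like methods, applied in exact arithmetic to one polynomial equation in one unknown, can carry out an arbitrary computation. For the Newton–secant method, and for each secant-like method with rational parameter $0<\lambda<1$, we construct an equation with integer coefficients for which no algorithm decides convergence from a given pair of rational starting points. For the classical secant method we prove the same with computable real coefficients. The problem remains undecidable when one is given a complex ball of starting pairs that all behave alike. For rational single-step methods at an attracting solution, this last problem is decidable.

*2020 Mathematics Subject Classification*: 65H04, 65J15, 03D35, 37F80.

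*Key words and phrases*: Newton-like methods, secant method, divided difference, convergence criterion, halting problem.

## 1. Introduction

Let $U(z,\rho)$ denote the open ball with center $z$ and radius $\rho$ in $\mathbb C$, or in $\mathbb C^2$ with the max-norm. Let $[x,y;G]$ be the divided difference of $G$, with $[x,x;G]=G'(x)$. We consider the equation

$$F(x)+G(x)=0,\tag{1.1}$$

where $F$ and $G$ are real polynomials in one variable. A solution $x^\star$ can be approximated by a single-step method

$$x_{j+1}=x_j-A(x_j)^{-1}(F(x_j)+G(x_j))\tag{1.2}$$

or by a two-point method

$$y_{j+1}=y_j-A(y_{j-1},y_j)^{-1}(F(y_j)+G(y_j)).\tag{1.3}$$

Two standard choices in (1.3) are the Newton–secant method [7],

$$A(x,y)=F'(y)+[x,y;G],\tag{1.4}$$

and the secant-like methods [13],

$$F=0,\qquad A(x,y)=[\lambda y+(1-\lambda)x,\,y;\,G],\qquad 0\le\lambda\le1.\tag{1.5}$$

The family (1.5) joins the secant method ($\lambda=0$) to Newton's method ($\lambda=1$).

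Semi-local analysis looks for checkable conditions on the starting data that guarantee convergence. Argyros and Hilout [2] give such conditions for (1.2) and (1.3) in Banach spaces. They obtain successively weaker criteria, some of which are tested only after $N$ preliminary steps. We ask whether this process can end in a checkable criterion that is also necessary, and whether $N$ can be bounded in advance. For two-point methods both answers are negative, already for (1.1).

A *cell* is a ball of starting data with rational center and radius. It is *good* if, from each of its points, the method is well defined and converges to $x^\star$. It is *bad* if, from each of its points, the iterates are well defined and bounded but have no limit. A method applied to (1.1) *recognizes* a set $W\subset\mathbb N$ if there are a simple rational solution $x^\star$ and a computable sequence of cells $U_i$ that are good for $i\in W$ and bad for $i\notin W$. Arithmetic is exact throughout.

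We prove the following, where $W$ is any recursively enumerable set.

- Method (1.4), and method (1.5) for each rational $\lambda\in(0,1)$, recognizes $W$ for suitable polynomials with integer coefficients (Theorem 3.4).
- The secant method recognizes $W$ for a suitable polynomial with computable real coefficients. The divided differences along the orbits involved stay away from zero (Theorem 4.3).
- If (1.2) is a rational iteration with computable coefficients and $x^\star$ is attracting, then an algorithm tells good cells from bad ones (Theorem 2.2).

In this sense the second point is what makes the scalar problem undecidable. We do not settle the case of the classical secant method with integer coefficients.

Convergence of Newton's method is known to be undecidable in the real-number model [5]. That result concerns arbitrary real inputs and does not address rational inputs or cells. Turing machines have been simulated by piecewise affine maps [14] and by transcendental analytic maps [15]. Graça and Zhong [12] give an analytic map of $\mathbb R^3$ with a non-computable basin. Cotler and Rezchikov [10] encode configurations by open sets, as we do, for a smooth diffeomorphism of the disc. Undecidable orbit problems for algebraic maps in many variables appear in [4], [20]. In these works the map is designed freely. Here it is a rational map of the plane dictated by a numerical method, and only polynomials in one variable can be chosen. For the secant map itself, open sets of non-convergence arising from cycles were found in [3], [11].

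We borrow several ideas. The one-counter programs go back to Minsky [17] and Conway [9]. Prescribing jets by composing elementary maps is familiar from Andersén–Lempert theory [1]. Repeated passages near a saddle were used to construct wandering sets in [8], [18].

Section 2 treats single-step methods. Section 3 contains the construction with integer coefficients, and Section 4 the construction for the secant method. Consequences for convergence criteria are drawn in Section 5.

## 2. Decidability for single-step methods

Write (1.2) as $x_{j+1}=R(x_j)$. Assume that $R$ is rational with computable coefficients and that $x^\star\in\mathbb C$ is an attracting fixed point. Let $\mathcal B$ be its basin in the Riemann sphere, and fix a disc $V$ about $x^\star$, of rational radius, with $\overline V\subset\mathcal B$.

**Lemma 2.1.** *Suppose $\deg R\ge2$. There is $\epsilon\in(0,1)$ such that if $U(z,\rho)\subset\mathcal B$ and $z\notin V$, then $R^l(z)\notin U(z,\epsilon\rho)$ for each $l\ge1$.*

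*Proof.* Suppose $R^l(z)\in U(z,\epsilon\rho)$. The component $\Omega$ of $\mathcal B$ containing $z$ is then periodic, so it contains $x^\star$. Its hyperbolic distance satisfies $d(z,R^l(z))\le\log\frac{1+\epsilon}{1-\epsilon}$.

Lift $R|_\Omega$ to a self-map of the unit disc fixing $0$, where $0$ lies over $x^\star$. Put $a=|R'(x^\star)|<1$. By the Schwarz–Pick lemma, the lift sends a point of modulus $s$ to one of modulus at most $s(s+a)/(1+as)$. Applying this to a lift of $z$ nearest to $0$ gives

$$d(x^\star,z)-d(x^\star,R(z))\ge\log\frac{1+s}{1+as}\ge c>0,$$

where $c$ is independent of $z\in\Omega\setminus V$. Further iterations do not increase the distance to $x^\star$. Hence $d(z,R^l(z))\ge c$, which is impossible for small $\epsilon$. ∎

The next result is akin to the computability of filled Julia sets of polynomials [6].

**Theorem 2.2.** *There is an algorithm, depending on $R$ and $x^\star$, which, given a cell $D$ that is either contained in $\mathcal B$ or disjoint from $\mathcal B$, decides which is the case.*

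*Proof.* If $\deg R\le1$, then $\mathcal B$ is dense and the first case always holds. Let $\deg R\ge2$, and let $z_j$ be the orbit of the center of $D$. In both cases $D$ lies in the Fatou set, in the second by Montel's theorem. By Sullivan's theorem and the classification of periodic components [21], [16], the orbit enters an attracting basin, a parabolic basin or a rotation domain.

There are finitely many attracting and parabolic cycles, and their points are computable. Let $V'$ be the union of small discs about the other attracting periodic points and small open sectors about the attracting directions at the parabolic points. Add a neighborhood of $\infty$ if $\infty$ is a Fatou point outside $\mathcal B$. We can take $V'$ disjoint from $\mathcal B$, with membership in $V'$ semi-decidable.

Fix a rational $\epsilon$ as in Lemma 2.1, and search in parallel for the following events:

(a) $z_j\in V$;

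(b) $z_j\in V'$;

(c) $z_j\in\mathbb C\setminus\overline V$, $U(z_j,\rho)\subset R^j(D)$ and $|z_l-z_j|<\epsilon\rho$, for some $l>j$ and rational $\rho>0$.

The inclusion in (c) is certified by Rouché's theorem. We look for a closed disc in $D$ about $z_0$ on which $R^j$ has no pole and on whose boundary $|R^j-z_j|>\rho$.

Event (a) implies $D\subset\mathcal B$. Events (b) and (c) exclude this, the latter by Lemma 2.1. If neither (a) nor (b) ever occurs, the orbit enters a rotation domain at a finite point. That point is recurrent, so (c) occurs. ∎

## 3. Undecidability for two-point Newton-like methods

A *program* consists of a finite set $Q$ of states and, for each $q\in Q$, an integer $m_q\ge10$, a number $\varepsilon_q\in\{-1,0,1\}$ and a map $\nu_q:\{0,\dots,m_q-1\}\to Q\cup\{\mathrm{halt}\}$. One move is

$$(q,n)\mapsto(q',n')=\bigl(\nu_q(n\bmod m_q),\ n+\varepsilon_q\lfloor n/m_q\rfloor\bigr).\tag{3.1}$$

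Note that $0.9n\le n'\le1.1n$.

**Lemma 3.1.** *For each recursively enumerable set $W$ there are a program and a state $q_0$ with the following property. For all $c,i\in\mathbb N$, the run from $(q_0,\,30\cdot5^c\cdot2^{2^i})$ halts if and only if $i\in W$, and $n\ge5^c$ throughout the run.*

*Proof.* By [17, Chapter 14], some two-counter machine halts from the counter values $(2^i,0)$ exactly when $i\in W$. Its instructions increment a counter, decrement a non-zero counter, or test a counter for zero.

Encode the values $(a,b)$ by $n=30M$ with $M=2^a3^b5^c$. The zero tests read $n$ modulo $60$ or $90$, with $\varepsilon_q=0$. A move with modulus $m$ and $\varepsilon_q=\pm1$ sends $mM$ to $(m\pm1)M$. Strings of such moves take $30M$ to $60M$, $90M$, $15M$ or $10M$, which gives the other instructions. ∎

In the rest of this section the method is (1.4), or (1.5) with a fixed rational $\lambda\in(0,1)$. We write $T$ for the map $(y_{j-1},y_j)\mapsto(y_j,y_{j+1})$. Germs are holomorphic and have rational Taylor coefficients. A *chart* at $P\in\mathbb Q^2$ is an invertible germ $(\mathbb C^2,P)\to(\mathbb C^2,0)$.

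A *flowchart* is a finite directed graph acting on two small complex registers $(u,v)$. It has one halting node. Every other node performs one of the operations

$$\mathsf I:(u,v),\qquad \mathsf Z:(0,v),\qquad \mathsf C_\pm:(uv\pm u^{20},v),\qquad \mathsf D:(u/v-i,\,v).$$

A node $\mathsf D$ requires $v\ne0$ and has two exits, $i=0,1$. The exit taken is the one whose output is small. The other operations have one exit. Each exit is joined to a node by an edge, which applies a given invertible germ fixing $0$.

**Lemma 3.2.** *Let a flowchart and an integer $K\ge2$ be given. There are $F,G\in\mathbb Z[x]$, with $F=0$ in case (1.5), and for each node a chart at a point off the diagonal, such that the following hold.*

(a) *Suppose the coordinates of a pair at a node, and their exact output at an exit, have norm at most $\rho$, with $\rho$ sufficiently small. Then a fixed iterate of $T$ takes the pair to the next node. In the charts it performs the operation followed by the edge germ, with error $O(\rho^K)$. The intermediate steps are well defined and stay in a fixed bounded set.*

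(b) *From a neighborhood of the point of the halting node, the method converges to a simple rational solution $x^\star$.*

*Proof.* We prescribe germs of $F$ and $G$ at finitely many rational points and then interpolate.

*Step 1: nodes.* Consider a secant step $z=y-H(y)/[\hat x,y;H]$ with $(\hat x,y)$ near $(-1,0)$. Let $E$ be given by germs at $-1$ and $0$ that vanish at these points, and put $s=[\hat x,y;E]$.

For $\mathsf I$, $\mathsf Z$ and $\mathsf C_\pm$ take $H(t)=t-1+E(t)$. Then $z=y-H(y)/(1+s)$. Thus $(s,y)$, regarded as a function of $(y,z)$, is a chart at the image point $(0,1)$.

- For $\mathsf I$, let $E(t)=t+1$ near $-1$ and $E(t)=t$ near $0$. Then $(s,y)$ is also a chart at $(-1,0)$.
- For $\mathsf Z$, let $E=0$ and use the input chart $(\hat x+1,y)$. Then $s=0$.
- For $\mathsf C_\pm$, let $E(t)=t$ near $0$ and $v=y$. Define the coordinate $u$ and the germ of $E$ at $-1$ by
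$$\hat x=-\frac{1\pm u^{20}}{1+u},\qquad E(\hat x)=\mp\frac{u^{20}}{1+u}.$$
Then
$$\frac{s}{1-s}-y=\frac{E(\hat x)-y}{\hat x-E(\hat x)}-y=uv\pm u^{20},$$
so we use the output chart $(s/(1-s)-y,\,y)$.

For $\mathsf D$ take $H=E$, with $E$ as for $\mathsf I$, and the input chart $u=(s+y)/3$, $v=y$. Then

$$\frac1{z-y}=1-\frac{3u}{v}.\tag{3.2}$$

Hence $(u/v-i,v)$ is a chart at $(y,z)=(0,1)$ for $i=0$, and at $(0,-1/2)$ for $i=1$.

For method (1.5), put $\hat x=\lambda y+(1-\lambda)x$ and $G=H$ near $-1$ and $0$. For (1.4), put $\hat x=x$, $G=E$ near $-1$ and $0$, and $F=H-E$ near $0$. In both cases one step of $T$ performs the operation exactly.

For the halting node use the germs of $\mathsf Z$. In addition put $G=t-1$ near $\lambda$ and $1$ in case (1.5), and $F=t-1$, $G=0$ near $1$ in case (1.4). Its point is then mapped to $(0,1)$ and next to the fixed point $(1,1)$, where $DT$ is nilpotent.

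The points $-1/(1-\lambda),-1,-1/2,-\lambda/2,0,\lambda,1$ are distinct, and we reserve them for the node. For (1.4) we reserve $-1,-1/2,0,1$. We translate the nodes by integers so that they occupy disjoint intervals.

*Step 2: edges.* Let an edge lead from the exit point $(a_0,a_1)$ to the point $(a_N,a_{N+1})$ of a node, where $N=8K+14$. Choose $a_2,\dots,a_{N-1}\in\mathbb Q$ generically, so that all new evaluation points are distinct and unused. We arrange that step $j$ maps $(a_{j-1},a_j)$ to $(a_j,a_{j+1})$. In this part of the proof, $(u,v)$ denotes the displacement from $(a_{j-1},a_j)$.

In case (1.5), start with $G=t-a_{j+1}$ near both $a_j$ and $\hat a_j=\lambda a_j+(1-\lambda)a_{j-1}$. Put $\omega=\lambda v+(1-\lambda)u$. For $d\ge1$, adding $(t-a_j)^d$ or $(t-\hat a_j)^d$ to the respective germ changes the new iterate, to leading order, by a non-zero multiple of $v^d$ or $\omega^d$. Linear terms at $\hat a_1$ and $\hat a_N$ make the first and last steps invertible.

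In case (1.4), start with $G$ constant near $a_1$, with $[a_0,a_1;G]\ne G'(a_0)$, and with $G=0$ near $a_2,\dots,a_{N-1}$. For $1\le j\le N$ take $F$ affine near $a_j$, with $A(a_{j-1},a_j)=1$ and $(F+G)(a_j)=a_j-a_{j+1}$. The first step is invertible. Put $\omega=u$. To leading order, adding $(t-a_j)^{d+1}$ to $F$ changes step $j$ by a non-zero multiple of $v^d$. Adding $(t-a_{j-1})^d$ to $G$ changes step $j$ by a non-zero multiple of $\omega^d$. It also changes step $j-1$ by a multiple of $v^d$, which we cancel using $F$. In particular, the last step can be made invertible.

In both cases the germs at $a_N$ are the same for all edges entering the node, and we never change them. For $2\le j\le N-1$ and $d\ge1$, we can add any rational combination of $v^d$ and $\omega^d$ to the new iterate of step $j$, without changing any other term of degree at most $d$ in any step.

Thus each middle step can be given any linear part $\begin{pmatrix}0&1\\ \alpha&\beta\end{pmatrix}$ with $\alpha\ne0$. Products of two such matrices give all invertible matrices with non-zero upper left entry. Products of four therefore give all of $GL_2(\mathbb Q)$.

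Split the middle steps into $2K+3$ groups of four. Let $(u_0,u_1)$ be the displacement at the start of the edge. Choose the first $2K+2$ groups so that, at the steps following them, the linear parts of $(\omega,v)$ run through

$$(u_0+lu_1,\ u_0),\qquad(u_0+lu_1,\ u_1),\qquad l=1,\dots,K+1.$$

Use the last group to give the whole composition any desired invertible linear part $L$.

For $d\ge2$, adding $\omega^d$ at one of the selected steps changes the composition in degree $d$ by $\omega^dLe$, where $e\ne0$ is a vector annihilated by the form $v$. The powers $(u_0+lu_1)^d$ span the binary forms of degree $d\le K$, and each occurs with two independent vectors $e$. So we can prescribe the terms of degrees $2,\dots,K$ in turn. We choose them so that, in the charts, the composition has the $K$-jet of the edge germ.

*Step 3: interpolation.* Take polynomials over $\mathbb Q$ with the $(K+2)$-jets of all prescribed germs, keeping $F=0$ in case (1.5). This preserves (b) and the $K$-jets of all steps other than $\mathsf D$. At a node $\mathsf D$ we now have

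$$(F+G)(y)=v+O(|v|^{K+1}),\qquad A=3u-v+O(\|(u,v)\|^{K+1}).$$

Since $u/v$ is close to $0$ or $1$, we get $A\ne0$, and (3.2) holds with error $O(|v|^K)$. This proves (a). Multiplying $F$ and $G$ by a common denominator does not change $T$. ∎

The main difficulty is to test whether $u/v$ has reached $1$ while disturbing the registers much less than the test itself tolerates. The next lemma does this. In it, constants are independent of $(u,v)$.

**Lemma 3.3.** *For $\sigma\in\{-1,0,1\}$ there is a piece of flowchart, called a block, with two outgoing edges and the following property. If it is realized by Lemma 3.2 with $K=600$, then for sufficiently small $v\ne0$:*

(a) *if $|u/v|\le3/4$, the pair leaves by the first edge with coordinates*
$$(2^{1-\sigma}u,\ 2^{-\sigma}v)+O(|v|^{37});$$

(b) *if $|u/v-1|\le|v|^{21}$, the pair leaves by the second edge with coordinates*
$$(\tilde v^2,\tilde v)+O(|v|^{120}),\qquad\text{where }\tilde v=v^2/u.$$

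*Proof.* We first compute without errors. Begin with a node $\mathsf I$ and the invertible germ

$$(u,v)\mapsto(v,w),\qquad w=u-v+v^{20}.\tag{3.3}$$

Apply $\mathsf C_+$ and $\mathsf D$. The result is $(v+v^{20}/w-i,\ w)$.

In case (a), $|w|$ is comparable to $|v|$. So exit $0$ is taken, with first register $v_1=v+v^{20}/w=v+O(|v|^{19})$. Apply $\mathsf C_-$ and then $\mathsf D$, through exit $0$. The first register becomes

$$v_1-\frac{v_1^{20}}{w}=v+\frac{v^{20}-v_1^{20}}{w}=v+O(|v|^{37}).$$

Finish with the inverse of (3.3) followed by $\operatorname{diag}(2^{1-\sigma},2^{-\sigma})$.

In case (b), write $u=v(1+v^{20}\eta)$ with $|\eta|\le|v|$. Then $w=v^{20}(1+v\eta)$. So exit $1$ is taken, with first register

$$t=v\Bigl(1-\frac{\eta}{1+v\eta}\Bigr).$$

Exchange the registers and apply $\mathsf D$ twenty times, through exit $0$ nineteen times and then through exit $1$. This gives $(w/t^{20}-1,\ t)$. As a function of $(\eta,v)$, this pair is a germ with linear part $(20\eta,v)$. Apply its inverse, and then

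$$(\eta,v)\mapsto\bigl(\eta,\ v/(1+v^{20}\eta)\bigr)=(\eta,\tilde v).$$

Finish with $\mathsf Z$ and the germ $(u,v)\mapsto(u+v^2,v)$. The result is $(\tilde v^2,\tilde v)$. Unused exits are joined to the halting node.

Each path has at most $24$ nodes. Along it all registers are $O(|v|)$, and all divisors have modulus at least a constant times $|v|^{20}$. So each node with its edge multiplies an existing error $o(|v|^{21})$ by $O(|v|^{-20})$ and adds $O(|v|^{600})$. By induction, Lemma 3.2 applies at every node and the total error is $O(|v|^{120})$. ∎

**Theorem 3.4.** *Let $W$ be recursively enumerable. There are $F,G\in\mathbb Z[x]$ for which method (1.4) recognizes $W$. For each rational $\lambda\in(0,1)$ there is $G\in\mathbb Z[x]$ for which method (1.5) recognizes $W$.*

*Proof.* Take the program of Lemma 3.1. For $q\in Q$ and $0\le r<m_q$ introduce a block $[q,r]$, with $\sigma=\varepsilon_q$ if $r=m_q-1$ and $\sigma=0$ otherwise. Its first edge leads to $[q,(r+1)\bmod m_q]$. Its second edge leads to $[\nu_q(r),0]$, or to the halting node if $\nu_q(r)=\mathrm{halt}$. Realize this flowchart with $K=600$.

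Let $B(q,n)$ be the open set of pairs at the entrance of $[q,0]$ whose coordinates satisfy

$$u/v=2^{-n}e^{\xi},\qquad v^2/u=e^{\zeta},\qquad|\xi|<2^{-24n},\quad|\zeta|<2^{-30n}.$$

We claim that for large $n$ an iterate of $T$ maps $B(q,n)$ into $B(q',n')$, where $(q',n')$ is given by (3.1). If $q'=\mathrm{halt}$, it maps $B(q,n)$ into the neighborhood in Lemma 3.2(b).

Put $n_j=n+\varepsilon_q\lfloor j/m_q\rfloor\in[0.9n,1.1n]$ for $0\le j\le n$. We show by induction that after $j$ blocks the pair is at $[q,j\bmod m_q]$, with

$$u/v=2^{j-n}e^{\xi_j},\qquad v^2/u=2^{n-j-n_j}e^{\zeta_j},\qquad|\xi_j|<2^{1-24n},\quad|\zeta_j|<2^{1-30n}.\tag{3.4}$$

If (3.4) holds, then $|v|$ is comparable to $2^{-n_j}$. For $j<n$, Lemma 3.3(a) applies. It causes relative errors in $u$ and $v$ of size $O(2^n|v|^{36})=O(2^{-31.4n})$. The sum of $n$ such errors is $o(2^{-30n})$, which completes the induction.

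For $j=n$ we have $n_j=n'$. Also $|u/v-1|=O(2^{-24n})$, which is less than $|v|^{21}$ because $21\cdot1.1<24$. So Lemma 3.3(b) applies, with $\tilde v=2^{-n'}e^{\zeta_n}$. The output is small, which settles the halting case. Otherwise the new parameters are

$$\xi'=\zeta_n+O(2^{-118n'}),\qquad\zeta'=O(2^{-118n'}).$$

Since $30n\ge27n'$, the claim follows.

Fix $c$ in Lemma 3.1 so large that the claim applies throughout every run. Let $n=30\cdot5^c\cdot2^{2^i}$. In coordinates, $B(q_0,n)$ contains the ball of radius $2^{-33n}$ about $(2^{-2n},2^{-n})$. The chart of a node $\mathsf I$ is birational over $\mathbb Q$. So, for large $c$, the set $B(q_0,n)$ contains a cell $U_i$ of radius $2^{-34n}$ that is computable from $i$.

If $i\in W$, this cell is good. If $i\notin W$, its orbits are well defined and bounded. They return infinitely often to small neighborhoods of finitely many points off the diagonal, so the cell is bad. ∎

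## 4. Undecidability for the secant method

Now let $F=0$ and $\lambda=0$, and denote the map of pairs by $S$. The construction above does not apply, because each value of $G$ enters two consecutive steps. In particular, a regular step following an iterate near a root stays near that root, so the node $\mathsf D$ cannot be entered. We store the counter near saddle cycles instead.

In this section, germs used as data are real and have computable Taylor coefficients.

**Lemma 4.1.** *Let $a_0,a_1,b_0,b_1$ be computable reals with $a_0\ne a_1$, $b_0\ne b_1$ and $a_1\ne b_0$. Let germs of $G$ with non-zero values be given at $a_0$ and $b_0$. Let $\Phi$ be an invertible germ taking $(a_0,a_1)$ to $(b_0,b_1)$, and put $a_{37}=b_0$, $a_{38}=b_1$.*

*In any open interval avoiding the four given points there are distinct computable points $a_2,\dots,a_{36}$, and there are computable $3$-jets of $G$ with non-zero values at $a_1,\dots,a_{36}$, such that $S(a_{j-1},a_j)=(a_j,a_{j+1})$ for $1\le j\le37$ and $S^{37}$ has the $3$-jet of $\Phi$. Near the given data, these points and jets can be chosen as real, computable, holomorphic functions of the four points and the three given $3$-jets.*

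*Proof. Step 1: values.* With $h_j=G(a_j)\ne0$, the required orbit is equivalent to

$$\frac{h_{j-1}}{h_j}=\frac{a_{j+1}-a_{j-1}}{a_{j+1}-a_j},\qquad1\le j\le37.\tag{4.1}$$

These ratios differ from $1$, so the divided differences are non-zero.

Choose rationals $a_2<\dots<a_{31}$ with gaps alternately $\delta$ and $2\delta$, such that $G'(a_0)/h_0+1/(a_2-a_0)\ne0$. To their right choose rationals $a_{33}<a_{32}<a_{35}<a_{36}$. As a function of $x=a_{34}$, the product of the right sides of (4.1) is a non-zero constant times

$$\frac{(x-a_{32})(x-a_{36})}{(x-a_{33})(x-a_{35})}.$$

The zeros and poles interlace, so this function maps $(a_{33},a_{35})$ diffeomorphically onto $\mathbb R$. Choose $x$ so that the product equals $h_0/h_{37}$. Then $x\ne a_{32}$, and (4.1) determines the remaining $h_j$.

*Step 2: linear terms.* Write the iterates as $a_j+u_j$, and write $G(a_j+u)=h_j\exp g_j(u)$ with $g_j(u)=l_ju+\cdots$. Put

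$$p_j=\frac1{a_{j+1}-a_j},\qquad\bar p_j=\frac1{a_{j+1}-a_{j-1}},\qquad k_j=p_j-\bar p_j\ne0,$$

with the conventions $k_0=1$ and $\bar p_{38}=0$. The secant step reads

$$g_j(u_j)-g_{j-1}(u_{j-1})=\log\bigl(1+p_j(u_{j+1}-u_j)\bigr)-\log\bigl(1+\bar p_j(u_{j+1}-u_{j-1})\bigr).\tag{4.2}$$

Its linear part is $k_ju_{j+1}=(l_j+p_j)u_j-(l_{j-1}+\bar p_j)u_{j-1}$. Set

$$t_j=\frac{l_j+\bar p_{j+1}}{k_{j-1}},\qquad c_j=\frac{p_j-\bar p_{j+1}}{k_{j-1}},$$

$$U_j=k_{j-1}u_j,\qquad V_j=c_jU_j-(l_{j-1}+\bar p_j)u_{j-1}.$$

For $1\le j\le36$ the linear recurrence becomes

$$\binom{U_{j+1}}{V_{j+1}}=M(c_{j+1})D(t_j)\binom{U_j}{V_j},\qquad M(c)=\begin{pmatrix}1&1\\c-1&c\end{pmatrix},\quad D(t)=\begin{pmatrix}t&0\\0&1\end{pmatrix}.\tag{4.3}$$

The numbers $t_1,\dots,t_{36}$ are at our disposal. The maps $(u_0,u_1)\mapsto(U_1,V_1)$ and $(U_{37},V_{37})\mapsto(u_{37},u_{38})$ do not depend on them. Both are invertible, the first by the choice of $a_2$.

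For $4\le j\le29$, the numbers $c_j$ are alternately $4$ and $1/4$. Consider the eight triples $(j,j+1,j+2)$ with $j=4,7,\dots,25$. In each put $t_{j+1}=-c_{j+1}$, and outside the triples put $t_j=1$. A triple contributes

$$D(t_{j+2})M(c_{j+2})D(t_{j+1})M(c_{j+1})D(t_j)=\begin{pmatrix}-t_jt_{j+2}&0\\(c_{j+1}-c_{j+2})t_j&c_{j+1}\end{pmatrix}.\tag{4.4}$$

This is a matrix $L=\begin{pmatrix}\alpha&0\\ \beta&\gamma\end{pmatrix}$ with $\gamma\ne0$ fixed and $\alpha,\beta$ arbitrary non-zero numbers.

Since $U_{j+3}=(\alpha+\beta)U_j+\gamma V_j$, we can choose the first four triples so that the forms $U_4,U_7,U_{10},U_{13}$ in $(u_0,u_1)$ are pairwise non-proportional.

Two consecutive triples give $B=L'M(c)L$, where

$$B_{12}=\alpha'\gamma,\qquad B_{22}=\gamma(\beta'+c\gamma'),\qquad\det B=\alpha\alpha'\gamma\gamma',\qquad B_{11}=\alpha'(\alpha+\beta).$$

These equations determine $\alpha',\beta',\alpha,\beta$ in turn as non-zero rational functions of $B$. So every $B$ in a non-empty Zariski open set occurs. Two such sets always meet, and hence four consecutive triples give every invertible matrix. We use the last four triples to obtain the linear part of $\Phi$, making all free choices rational.

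*Step 3: terms of degree $d=2,3$.* Add $\delta'u^d$ to $g_j$. By (4.2), terms of lower degree are unchanged. The change in degree $d$ is found by inserting the vector $(\delta'u_j^d,0)$ after the factor $D(t_j)$ in (4.3), where $u_j$ stands for its linear part.

In a triple we have $U_{j+2}=-t_jU_j$. At the end of the triple, changes made at $j$ and $j+2$ therefore give arbitrary multiples of

$$U_j^d\,(-t_{j+2},\ c_{j+1}-c_{j+2})\qquad\text{and}\qquad U_j^d\,(1,0).$$

The two vectors are independent, and the $d$th powers of $U_4,U_7,U_{10},U_{13}$ span the binary forms of degree $d$. So we can match $\Phi$ in degree $2$ and then in degree $3$.

When the data vary, keep the free choices fixed. Then $a_{34}$ is a simple root of an equation of degree at most two. The last two triples are given by rational formulas, and the higher terms by non-singular linear systems. This gives the asserted dependence. ∎

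Take the program of Lemma 3.1 and double its states so that they record the parity of the number of moves. We can then assign $\tau_q\in\{1,\sqrt2\}$ to the states so that every successor of $q$ has the other value, denoted $\tau'_q$. Define

$$\Lambda_q(Y,X)=\bigl(e^{-(m_q+\varepsilon_q)\tau'_q}Y,\ e^{m_q\tau_q}X\bigr),\qquad X_{q,n}=e^{(m_q-n-1/2)\tau_q}.$$

Since $\sqrt2$ is a quadratic irrational, the eigenvalues $\mu_1,\mu_2$ of $\Lambda_q$ satisfy, for some $c>0$,

$$|\mu_1^a\mu_2^b-\mu_l|\ge c/(a+b)\qquad(a,b\in\mathbb N,\ a+b\ge2,\ l=1,2).$$

We use Siegel's theorem in the following form (see the majorant proof in [19]). Under this inequality, a holomorphic map with derivative $\Lambda_q$ at a fixed point is conjugate to $\Lambda_q$ by a unique holomorphic germ tangent to the identity. For a family of such maps uniformly bounded on a fixed ball, the conjugacies are uniformly bounded on a fixed ball.

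**Lemma 4.2.** *There are a polynomial $G$ with computable real coefficients, a simple rational zero $x^\star$ of $G$, a rational $\kappa>0$, and real, computable, locally invertible holomorphic maps*

$$\psi_q:\Omega_q=\{|Y|<2\kappa,\ \operatorname{dist}(X,[0,X_{q,0}])<\kappa\}\to\mathbb C^2$$

*such that the following hold for $q\in Q$ and $0\le r<m_q$.*

(a) *$S^{37}\circ\psi_q=\psi_q\circ\Lambda_q$ on $\Omega_q\cap\Lambda_q^{-1}\Omega_q$.*

(b) *If $q'=\nu_q(r)\in Q$, then for small $(Y,\xi)$,*
$$\psi_{q'}^{-1}\circ S^{75}\circ\psi_q(Y,X_{q,r}+\xi)=(\kappa,\ X_{q',r}Y/\kappa)+O(\|(Y,\xi)\|^4).$$

(c) *If $\nu_q(r)=\mathrm{halt}$, the method converges to $x^\star$ from a neighborhood of $\psi_q(0,X_{q,r})$.*

*In all these steps the iterates are bounded and the divided differences are bounded away from zero. In (a) and (b), the values of $G$ used are also bounded away from zero.*

*Proof. Step 1: saddles.* For each $q$ apply Lemma 4.1 with $(a_0,a_1)=(b_0,b_1)=P_q\in\mathbb Q^2$, with $G=1$ near $a_0$, and with $D\Phi=\Lambda_q$. Use disjoint intervals for different $q$. We obtain a function $G_0$, cubic on disjoint discs about the points of these cycles. Take the discs so small that $G_0$, and its divided differences between consecutive discs, stay away from zero.

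Rescale the conjugacy given by Siegel's theorem so that

$$\psi_q^0(Y,X)=P_q+\rho\,(Y,X)+O(\rho^2)$$

on a large fixed ball, where $\rho$ is a small rational. Shrink the disc about the second coordinate of each $P_q$ to radius $\rho$. Let $\Delta$ be the union of all the resulting open discs. For small $\rho$ we have two facts.

- If $0\le X\le e^{-\tau_q/2}$, the $37$ steps from $\psi_q^0(0,X)$ evaluate $G_0$ only inside $\Delta$.
- The second coordinates of the points $\psi_q^0(0,X_{q,r})$, $0\le r<m_q$, are distinct and lie outside $\overline\Delta$, because $X_{q,r}\ge e^{1/2}$.

Let $\varphi$ be holomorphic on $\Delta$, small in the sup-norm, and vanishing to second order at the centers. For $G_0+\varphi$, the map $S^{37}$ still fixes $P_q$ with derivative $\Lambda_q$. Its conjugacy $\psi_q^\varphi$, normalized like $\psi_q^0$, is uniformly bounded on a fixed small ball. Its Taylor coefficients are obtained by the usual recursion. Hence it depends continuously and holomorphically on $\varphi$, is real for real $\varphi$, and can be computed from $\varphi$.

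Extend it by $\psi_q^\varphi=S^{37j}\circ\psi_q^\varphi\circ\Lambda_q^{-j}$, with $j$ large and fixed. Note that $e^{-m_q\tau_q}X_{q,0}=e^{-\tau_q/2}$. By the first fact and compactness, for small $\kappa$ and $\varphi$ the extension is defined and locally invertible on $\Omega_q$. It satisfies (a), with all evaluations inside $\Delta$.

*Step 2: connections.* First let $\varphi=0$. For each $(q,r)$ with $q'=\nu_q(r)\in Q$, choose unused rationals $b-1,b,b+1$. Prescribe $G(t)=t-b-1$ near $b-1$ and $b$, so that

$$S(b-1+u,\ b+v)=(b+v,\ b+1).\tag{4.5}$$

Apply Lemma 4.1 twice, in unused intervals, to the invertible germs

$$\psi_q^\varphi(Y,X_{q,r}+\xi)\mapsto(b-1+\xi,\ b+Y),$$

$$(b+u,\ b+1+v)\mapsto\psi_{q'}^\varphi(\kappa+v,\ X_{q',r}u/\kappa).$$

In each application $G$ is still free at the point $a_1$, in the first one by the second fact above. Composing with (4.5) gives (b).

For the halting cases use one further triple $b-1,b,b+1$, with $G(t)=t-b-1$ near all three points. Connect each halting exit to $(b-1,b)$ by Lemma 4.1. This gives (c) with $x^\star=b+1$.

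By the last assertion of Lemma 4.1, the construction extends to all small $\varphi$. Let $\theta(\varphi)$ be the finite vector listing the points used outside $\overline\Delta$ and the $3$-jets required there. It remains to find a real polynomial that equals $G_0+\varphi$ on $\Delta$ and has the jets $\theta(\varphi)$, for the same $\varphi$.

*Step 3: a fixed point.* Surround the points listed in $\theta(0)$ by closed discs, disjoint from each other and from $\overline\Delta$. Fix a max-norm ball $\Theta$ of radius $\delta$ about $\theta(0)$, so small that the listed points stay in the concentric discs of half the radius. Each $\theta\in\Theta$ defines a function $g_\theta$, equal to $G_0$ on $\overline\Delta$ and to the listed cubic on each new disc.

By Runge's theorem, the indicator function of each disc can be approximated by polynomials over $\mathbb Q$, uniformly on the union of all the closed discs. Multiply these polynomials by the cubic pieces of $g_\theta$ and add. Then add the Hermite interpolant that corrects the $3$-jets at the centers of $\Delta$ and at the listed points. This correction has fixed degree, and is uniformly small by Cauchy's estimates.

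We obtain polynomials $G_\theta$ with the jets listed in $\theta$. Their coefficients are real, computable, holomorphic functions of $\theta$. The function $\varphi_\theta=(G_\theta-G_0)|_\Delta$ vanishes to second order at the centers. It can be made as small as we wish, uniformly on $\Theta$, with $\delta$ unchanged.

Thus we may assume that the holomorphic map $\Gamma(\theta)=\theta(\varphi_\theta)$ sends $\Theta$ into the concentric ball of radius $\delta/10$. By Cauchy's estimate, $\Gamma$ is a contraction with constant $1/5$ on the closed concentric ball of radius $\delta/2$. It is real and computable, so its fixed point $\theta^\star$ is real and computable. The polynomial $G=G_{\theta^\star}$ satisfies (a)–(c).

The final bounds hold because only finitely many discs and regular steps are involved, together with a neighborhood of the simple zero. ∎

**Theorem 4.3.** *For each recursively enumerable set $W$ there is a polynomial $G$ with computable real coefficients for which the secant method recognizes $W$. Moreover, there is $c_0>0$ such that $|[y_{j-1},y_j;G]|\ge c_0$ along all orbits from the cells $U_i$, and $|G(y_j)|\ge c_0$ along those with $i\notin W$.*

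*Proof.* Take $G$ from Lemma 4.2, and set

$$B(q,n)=\psi_q\bigl(\{|Y/\kappa-1|<e^{-2n},\ |X/X_{q,n}-1|<e^{-n}\}\bigr).$$

Let $n=lm_q+r$ be large, with $0\le r<m_q$. Then $n'=l(m_q+\varepsilon_q)+r$. Start from the point of $B(q,n)$ with coordinates $(Y,X)$. Its first $l$ images under $\Lambda_q$ lie in $\Omega_q$. By (a), after $37l$ steps its coordinates are

$$\bigl(e^{-(n'-r)\tau'_q}Y,\ X_{q,r}+O(e^{-n})\bigr).$$

They lie within $O(e^{-0.9n})$ of $(0,X_{q,r})$. If the program halts, (c) applies. Otherwise (b) gives the new coordinates

$$(Y',X')=(\kappa,\ X_{q',n'}Y/\kappa)+O(e^{-3.6n}).$$

Since $n'\le1.1n$ and $\sqrt2\,n'\le1.6n$, for large $n$ we get

$$|Y'/\kappa-1|=O(e^{-3.6n})<e^{-2n'},\qquad|X'/X_{q',n'}-1|=O(e^{-2n})<e^{-n'}.$$

So the orbit enters $B(q',n')$.

Choose $c$ large in Lemma 3.1. The map $\psi_{q_0}$ is real, computable and invertible near $(\kappa,0)$. Hence we can compute from $i$ a cell $U_i\subset B(q_0,\,30\cdot5^c\cdot2^{2^i})$. It is good if $i\in W$.

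The asserted lower bounds follow from Lemma 4.2. If $i\notin W$, the iterates are bounded and $|G(y_j)|\ge c_0$. Then $|y_{j+1}-y_j|$ is bounded away from zero, so the cell is bad. ∎

## 5. Special cases and applications

Let $W$ be the halting set, and let $z_i$ be the center of $U_i$. The method converges from $z_i$ exactly when $i\in W$. This gives the following.

**Corollary 5.1.** *For each of the fixed equations obtained from Theorems 3.4 and 4.3, the set of rational starting pairs from which the method converges is undecidable. Moreover, no algorithm tells good cells from bad cells.*

**Example 5.2.** Consider the family (1.5) with rational $\lambda\in[0,1]$, at a simple zero of a polynomial with computable coefficients. For $\lambda=1$, Theorem 2.2 separates good cells from bad ones for every such polynomial. For each $\lambda<1$, Corollary 5.1 gives a polynomial for which this is impossible. Thus Newton's method is the only one of these methods for which the cell problem is always decidable.

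Call a set $\mathcal C\subset\mathbb Q^2$ a *checkable criterion* if membership in $\mathcal C$ is decidable and the method converges from every pair in $\mathcal C$. This covers any sufficient condition of Kantorovich type whose hypotheses are verified by a terminating computation. In the spirit of [2, Lemma 3.3 and Section 4(b)], one may apply such a test after some preliminary steps.

**Corollary 5.3.** *Consider an equation from Theorem 3.4, with $W$ the halting set. Let $\mathcal C$ be a checkable criterion and $N:\mathbb Q^2\to\mathbb N$ a computable function. Then there are infinitely many $i$ such that the method converges to $x^\star$ from all of $U_i$, but $T^j(z_i)\notin\mathcal C$ for each $j\le N(z_i)$.*

*Proof.* The pairs $T^j(z_i)$ are rational and computable. If $i\notin W$, none of them lies in $\mathcal C$. If the assertion failed, testing these pairs for $j\le N(z_i)$ would decide membership in $W$ for all but finitely many $i$. ∎

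**Remark 5.4.** (a) The rational pairs in a small cell about $(x^\star,x^\star)$ form a checkable criterion, and every rational orbit converging to $x^\star$ eventually satisfies it. So delayed tests do detect all such orbits, but the delay has no computable bound.

(b) Scalar polynomial equations are special cases of the operator equations in [2]. The corollaries therefore also limit general criteria for these methods in Banach spaces.

(c) We have not estimated the degrees, and the radii of the cells tend to zero. The results make no claim about arithmetic of fixed precision. The orbits in Theorem 3.4 pass close to other roots and to zeros of $A$, whereas the non-convergent orbits in Theorem 4.3 avoid both.

## Conclusion

Convergence of the Newton–secant method, and of the secant-like methods with rational $0<\lambda<1$, is undecidable for a fixed scalar equation with integer coefficients. The same holds for the secant method with computable real coefficients. For these equations every checkable convergence criterion can be enlarged, and none is necessary. Whether integer coefficients suffice for the classical secant method remains open.
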